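# The Size of the Feasible Forest in Likelihood Based Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering tree is feasible if its unconstrained maximum likelihood similarity values are monotone. This paper asks how many trees, binary or not, can be feasible for one data set on $N$ objects. For a differentiable, strictly concave log-likelihood that attains its maximum, and in the absence of ties, we prove a conservation law. Each feasible tree carries a polynomial with nonnegative integer coefficients, and a weighted sum of these polynomials does not depend on the data. Consequently at most $(2N-3)!!$ trees are feasible, an exponentially small fraction of all trees. When a node with $d$ children is given weight $(d-2)!$, we obtain the exact maximum weighted count for every number of links. In the opposite direction, if the measurement errors are also independent, then every data set has at least $N^{(1/3-o(1))N}$ feasible trees, however accurate the measurements are.

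## I. Introduction

Hierarchical clustering arranges a set of objects in a tree according to their pairwise similarities. In the framework of Castro, Coates and Nowak [1], each internal node carries a similarity value, these values increase toward the leaves, and the tree is chosen by maximum likelihood. A tree is easy to fit if the monotonicity requirement is ignored. The trees whose fit turns out to be monotone anyway form the *feasible forest* $\mathcal F'$. It is shown in [1] that $\mathcal F'$ contains the maximum likelihood tree and its penalized version, and a Markov chain is built that moves through $\mathcal F'$ by creating and deleting links.

This paper asks how much is gained by the restriction to $\mathcal F'$. One might expect accurate data to leave few feasible trees. Indeed, for a fixed binary true tree and vanishing noise, no other *binary* tree is feasible [1, Proposition 2]. The chain also visits non-binary trees, however, and these change the answer. We prove that

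$$N^{(1/3-o(1))N}\ \le\ |\mathcal F'|\ \le\ (2N-3)!!=1\cdot3\cdots(2N-3). \tag{1}$$

Both bounds assume a differentiable, strictly concave log-likelihood that attains its maximum. The lower bound holds for all data when the errors are independent. The upper bound allows correlated errors but excludes ties. Thus the restriction removes all but an exponentially small fraction of the trees, yet the state space remains superexponential. The upper bound comes from an exact identity, which also yields sharp bounds on weighted counts.

The closest earlier work is that of Fahey, Hoşten, Krieger and Timpe [2]. For ordinary least squares they exhibit data with $(N-1)!$ feasible binary trees and conjecture that this is the maximum. We know of no earlier estimate for the whole feasible forest. The space of monotone metrics is the Bergman fan of the complete graph [3]. Grouping the cones of such a fan by the location of a maximizer is a device from stratified Morse theory. It is used by Adiprasito and Björner [4], whose vanishing theorems for half-links of Bergman fans suggested Lemma 3 below. Our proof uses the vanishing theorem of [5] instead. Our tree weights are those of the Chern–Schwartz–MacPherson cycles of a matroid [6], and the polynomial in (5) appears, after a change of variable, in a formula for polar degrees [7]. The lower bound combines the reducibility argument for agglomerative clustering [8] with an inequality of Shearer type [9].

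Sections II and III fix the notation and the model. Section IV presents the conservation law and the upper bounds, and Section V the lower bound. Section VI describes extremal data for the Gaussian model. Section VII lists what remains open, and Section VIII contains the proofs.

## II. Problem Statement

Let $S$ be a set of $N\ge2$ objects. We identify a rooted tree $T$ with leaves $S$ with its family of *clusters*. These are subsets $A\subset S$ with $2\le|A|<N$, any two of which are nested or disjoint. The number of clusters, $n(T)$, is the number of internal links. The internal nodes are the clusters and the root $S$. Node $v$ has $d_v\ge2$ children, and

$$\sum_v(d_v-2)=N-2-n(T).$$

The forest of all trees is denoted by $\mathcal F$. The *weight* of a tree is

$$\beta(T)=\prod_v(d_v-2)!\,.$$

It is at least one, and equals one when no node has more than three children.

Similarity matrices are vectors indexed by the unordered pairs of $S$. Let $e_A$ be the indicator of the pairs contained in $A$. The matrices compatible with $T$ form the linear space

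$$\Gamma(T)=\Big\{\delta_Se_S+\sum_{A\in T}\delta_Ae_A\Big\}.$$

For $A\in T$, the coefficient $\delta_A$ is the similarity value of $A$ minus that of its parent. The monotone matrices form the cone $\mathcal G(T)\subseteq\Gamma(T)$ on which $\delta_A>0$ for all $A\in T$. For any vector $g$ indexed by pairs we write $g(A)=\langle g,e_A\rangle$.

## III. Likelihood Formulation

Fix the measurements and let $\ell(\gamma)$ be the log-likelihood. We assume (A) throughout, and (B) only where stated.

**(A)** The function $\ell$ is differentiable and strictly concave on $\mathbb R^{\binom N2}$, and attains its maximum.

**(B)** In addition, $\ell(\gamma)=\sum_{i<j}\phi_{ij}(\gamma_{ij})$.

Together these give the independent error model of [1], with differentiability added. Assumption (A) alone also covers Gaussian errors with any nonsingular covariance.

The *fit* $\hat\gamma_T$ is the maximizer of $\ell$ over $\Gamma(T)$. The feasible forest of [1] is

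$$\mathcal F'=\{T:\hat\gamma_T\in\overline{\mathcal G(T)}\}.$$

A tree is *strictly feasible* if $\hat\gamma_T\in\mathcal G(T)$. We say that there are *no ties* if every feasible tree is strictly feasible. An upper bound needs some such condition, since constant data make every tree feasible in least squares.

*Lemma 1:* For almost every sufficiently small vector $u$, the function $\ell+\langle u,\cdot\rangle$ satisfies (A) and has no ties. Its feasible trees are feasible for $\ell$, and include all trees strictly feasible for $\ell$. For Gaussian models with fixed nonsingular covariance, almost all data have no ties.

## IV. Characterization of the Feasible Forest

We attach to each tree a polynomial that depends only on its shape:

$$P_T(q)=(q-1)^{n(T)}\prod_v\prod_{j=2}^{d_v-1}(j-q).$$

*Lemma 2:* $\displaystyle\sum_{T\in\mathcal F}P_T(q)=\prod_{j=2}^{N-1}(jq-1)$.

The terms of this sum have mixed signs. The next lemma shows that the signs disappear when the terms are grouped suitably.

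*Lemma 3:* Let $C$ be a set of $d\ge2$ elements. Let $g$ be a real vector on its pairs with $g(C)=0$ and with $g(B)\ne0$ whenever $2\le|B|<d$. Define

$$H_g(q)=\sum_TP_T(q),$$

where $T$ ranges over the trees with leaves $C$ all of whose clusters satisfy $g(B)<0$. Then $H_g$ has nonnegative integer coefficients, its degree is at most $d-2$, and $H_g(1)=(d-2)!$.

Suppose there are no ties. Let $R$ be feasible and let $g=\nabla\ell(\hat\gamma_R)$. For two children $a,b$ of a node $v$ of $R$, put

$$g^v_{ab}=\sum_{i\in a,\,j\in b}g_{ij}.$$

We will check that $g^v$ satisfies the hypotheses of Lemma 3, and we set $H_R=\prod_vH_{g^v}$. This polynomial depends on the data only through the set of single-link refinements of $R$ that raise the maximal likelihood over the monotone cone.

*Theorem 1:* Assume (A) and no ties. For $R\in\mathcal F'$, the polynomial $H_R$ has nonnegative integer coefficients, its degree is at most $N-2-n(R)$, and $H_R(1)=\beta(R)$. Moreover,

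$$\sum_{R\in\mathcal F'}(q-1)^{n(R)}H_R(q)=\prod_{j=2}^{N-1}(jq-1). \tag{2}$$

*Remark 1:* For $N=3$, either two binary trees are feasible and the tree without links has $H=1$, or one is feasible and that tree has $H=q$. Both cases give $2q-1$. In general, a change in the data only redistributes a fixed total among the feasible trees.

*Theorem 2:* Assume (A), and let $W_k$ be the sum of $\beta(T)$ over the strictly feasible trees with $k$ links. For every $k$,

$$W_k\le[s^k]\prod_{j=2}^{N-1}(js+j-1), \tag{3}$$

where $[s^k]$ denotes the coefficient of $s^k$. In particular, at most $(2N-3)!!$ trees are strictly feasible. Also, for $0\le s\le1$,

$$\sum_{T\in\mathcal F'}\beta(T)s^{n(T)}\ \ge\ \prod_{j=1}^{N-2}(s+j). \tag{4}$$

*Remark 2:* With $s=e^{-\lambda}$, the factor $s^{n(T)}$ is the complexity penalty of [1]. Without ties, for every $\lambda\ge0$,

$$\prod_{j=1}^{N-2}(s+j)\ \le\ \sum_{T\in\mathcal F'}\beta(T)e^{-\lambda n(T)}\ \le\ \prod_{j=2}^{N-1}(js+j-1). \tag{5}$$

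Both ends are attained (Section VI). At $\lambda=0$ they equal $(N-1)!$ and $(2N-3)!!$.

*Remark 3:* The number $(2N-3)!!$ counts the binary trees and has order $N!\,N^{-3/2}2^N$. The whole forest has size of order $N!\,N^{-3/2}(2\ln2-1)^{-N}$ [10]. The strictly feasible fraction is therefore $O(0.773^N)$.

*Remark 4:* The extreme case $k=N-2$ of (3) contains, as a by-product, the inequality conjectured in [2]. That layer accounts for an exponentially small part of $(2N-3)!!$. The weights also equal one in the next layer, so at most $(N-1)!\sum_{j=2}^{N-1}(1-1/j)$ strictly feasible trees have exactly $N-3$ links.

## V. A Lower Bound by Agglomeration

Inequality (4) says little about $|\mathcal F'|$, because a single tree can have weight $(N-2)!$. A lower bound on the number of trees needs a different argument.

*Theorem 3:* For every $\varepsilon>0$ there is $N_0$ such that, for all $N\ge N_0$ and every log-likelihood satisfying (A) and (B),

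$$|\mathcal F'|\ge N^{(1/3-\varepsilon)N}.$$

The threshold $N_0$ depends only on $\varepsilon$, so the bound holds at every noise level.

The agglomerative algorithm of [1] produces one feasible tree by always merging the most similar pair. We merge about $N^{2/3}$ clusters at a time, and accept any merge near a high quantile of similarity. This leaves many choices at each step. The difficulty is to keep later merges from having larger values than earlier ones. We achieve this by lowering the quantile slowly, with the help of two counting lemmas.

*Lemma 4:* Suppose that real weights on the pairs of an $m$-element set have a positive sum, and let $2\le r\le m$. Then at least a fraction $m^{-2}$ of the $r$-element subsets have positive total weight.

*Lemma 5:* Let $N\ge8$, $|\Omega|=n\le N$, $m=2r-1\le N$ and $\theta\ge1$. Let $\mathcal M\subseteq\Omega^r$ have density at most $e^{-\theta}$. Let $\mathcal U\subseteq\Omega^m$ be such that every $y\in\mathcal U$ satisfies $y_I\in\mathcal M$ for at least a fraction $m^{-2}$ of the $r$-element index sets $I$. Then $\mathcal U$ has density at most

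$$\exp\big(-2\theta+14\sqrt\theta\,\ln N\big).$$

The factor 2 in the exponent is essential. It says that a good double merge is almost as rare as two independent good merges.

## VI. The Gaussian Model

The model used in [1] for network topology identification has independent Gaussian errors with unequal variances. After the two measurements of each pair are combined, it reads

$$\ell(\gamma)=-\sum_{i<j}\frac{(x_{ij}-\gamma_{ij})^2}{2\sigma_{ij}^2}.$$

The fitted value of a node is a weighted mean of the $x_{ij}$ over the pairs *split* there, that is, the pairs whose nearest common ancestor is that node.

*Proposition 1:* For every choice of positive variances, there is a nonempty open set of data without ties on which (3) is an equality for all $k$ simultaneously. For these data,

$$\limsup_{N\to\infty}\big(|\mathcal F'|/N!\big)^{1/N}=\Big(\int_0^\infty e^{1-e^y}\,dy\Big)^{-1}\approx1.677.$$

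*Proposition 2:* For every choice of positive variances, there is a nonempty open set of data without ties on which (4) is an equality for all $s$. For these data, $|\mathcal F'|$ is the number of partitions of a set with $N-1$ elements.

## VII. Final Remarks

Under (A) and (B), and without ties, the logarithm of the size of the feasible forest has order $N\log N$ for every data set. The weighted extremal problems in (3) and (5) are solved exactly.

The unweighted bounds are not known to be sharp. The largest exponential rate of $|\mathcal F'|/N!$ lies between about $1.677$ and $2$. The smallest data set we know is that of Proposition 2, which has $N^{(1-o(1))N}$ feasible trees, so the constant $1/3$ may well be improvable to $1$. Our results count the states of the chain in [1] and do not determine its mixing time.

## VIII. Proofs of the Results

### A. Proof of Lemma 1

A concave function with a unique maximizer satisfies $\ell(\gamma)\le c_1-c_2\|\gamma\|$ for some $c_1$ and some $c_2>0$. Hence (A) persists for small $u$, and the fits $\hat\gamma_T(u)$ exist and are continuous in $u$. Strict feasibility and infeasibility are open conditions, which gives the two inclusions.

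If there is a tie, some tree $R\cup\{A\}$ with $A\notin R$ has a fit with $\delta_A=0$. That fit equals $\hat\gamma_R(u)$, so

$$\langle\nabla\ell(\hat\gamma_R(u))+u,\,e_A\rangle=0.$$

Choose $w\perp\Gamma(R)$ with $\langle w,e_A\rangle\ne0$. The fit $\hat\gamma_R(u)$ is constant on lines parallel to $w$, so the equation holds at no more than one point of each such line. By Fubini's theorem, ties occur on a null set.

In a Gaussian model the argument applies to all $u$, and adding $\langle u,\cdot\rangle$ amounts to shifting the data by an invertible linear image of $u$. ■

### B. Proof of Lemma 2

Let

$$Y(z)=z+(q-1)\sum_{N\ge2}\frac{z^N}{N!}\sum_TP_T(q),$$

where the inner sum is over trees with $N$ labeled leaves. Each internal node with $d$ children contributes the factor $(q-1)\prod_{j=2}^{d-1}(j-q)$. Decomposing at the root and using the binomial series gives

$$Y=z+\sum_{d\ge2}(q-1)\prod_{j=2}^{d-1}(j-q)\,\frac{Y^d}{d!}=z+\frac{(1-Y)^q-1+qY}{q}.$$

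Therefore $Y=1-(1-qz)^{1/q}$, whose $N$th derivative at zero is $\prod_{j=1}^{N-1}(jq-1)$. Dividing by $q-1$ proves the lemma. ■

### C. Proof of Lemma 3

At $q=1$ only the tree without links contributes, so $H_g(1)=(d-2)!$. The case $d=2$ is trivial, so let $d\ge3$ and $\nu=d-2$. Only the signs of the $g(B)$ matter. By rational approximation and scaling, we may take $g$ integral.

We use three known results.

**(i)** [11] Let $M_d$ be the space of $d$ distinct points $(z_a)_{a\in C}$ of $\mathbb C$ modulo affine maps. It has a smooth projective compactification $X=\overline M_{0,d+1}$ of dimension $\nu$. The boundary $D=\sum D_B$ has simple normal crossings, with one component for each $B\subset C$ with $2\le|B|<d$, along which the points of $B$ collide. A family of components meets exactly when it is a tree $T$. The intersection $X_T$, with the remaining components removed, is $\prod_vM_{d_v}$. The $D_B$ generate the Picard group of $X$.

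**(ii)** [5, Theorem 2.1.1, with $G=D$] If $L$ is an ample $\mathbb Q$-divisor whose fractional part is supported on $D$, then

$$H^i\big(X,\Omega^p_X(\log D)(\lceil L\rceil-D)\big)=0\qquad\text{for }i+p>\nu.$$

**(iii)** [12] Let $Z$ be smooth and projective, with a simple normal crossings divisor $\partial Z$. Then

$$\sum_p(-q)^p\,\chi\big(\Omega_Z^p(\log\partial Z)(-\partial Z)\big)$$

is the Hodge–Deligne polynomial of $Z\setminus\partial Z$ evaluated at $(q,1)$. This invariant is additive and multiplicative, and equals $q^m$ on $\mathbb C^m$.

The space $M_d$ consists of $d-2$ distinct points of $\mathbb C\setminus\{0,1\}$. By inclusion and exclusion, its invariant in (iii) is $\prod_{j=2}^{d-1}(q-j)$.

Write $D=D^++D^-$ according to the sign of $g(B)$, and put $\mathcal E^p_\pm=\Omega^p_X(\log D)(-D^\pm)$.

*Vanishing.* Since $g(C)=0$, the function $\prod_{a<b}(z_a-z_b)^{g_{ab}}$ is invariant under affine maps and is a unit on $M_d$. Its order along $D_B$ is $g(B)$. Thus $\sum g(B)D_B$ is a principal divisor.

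Choose an ample divisor $\sum c_BD_B$. For small rational $\epsilon>0$, the divisors

$$L_\pm=\sum_B\big(\pm\epsilon g(B)+\epsilon^2c_B\big)D_B$$

are ample, and $\lceil L_\pm\rceil=D^\pm$. By (ii), both $H^i(\mathcal E^p_+)$ and $H^i(\mathcal E^p_-)$ vanish for $i+p>\nu$. By Serre duality, $H^i(\mathcal E^p_+)$ is dual to $H^{\nu-i}(\mathcal E_-^{\nu-p})$, so it also vanishes for $i+p<\nu$. Hence

$$\sum_p(-q)^p\chi(\mathcal E^p_+)=(-1)^\nu\sum_{p=0}^{\nu}\dim H^{\nu-p}(\mathcal E^p_+)\,q^p. \tag{6}$$

*Evaluation.* In the Grothendieck ring of $X$, multiply the identities $1=[\mathcal O(-D_B)]+[\mathcal O_{D_B}]$ over all $B$ with $g(B)<0$, and then multiply by $[\mathcal O(-D^+)]$. By transversality,

$$[\mathcal O(-D^+)]=\sum_T[\mathcal O_{X_T}(-\partial X_T)].$$

Here $T$ ranges over the trees in the definition of $H_g$, and $\partial X_T$ is cut out by the components not in $T$.

On $X_T$, taking residues gives the exact sequence

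$$0\to\Omega^1_{X_T}(\log\partial X_T)\to\Omega^1_X(\log D)|_{X_T}\to\mathcal O_{X_T}^{\,n(T)}\to0.$$

In the alternating sum of exterior powers, the trivial quotient contributes the factor $(1-q)^{n(T)}$. By (iii), the left side of (6) is therefore

$$\sum_T(1-q)^{n(T)}\prod_v\prod_{j=2}^{d_v-1}(q-j)=(-1)^\nu H_g(q).$$

Comparing with (6), the coefficients of $H_g$ are dimensions of vector spaces, and its degree is at most $\nu$. ■

### D. Proof of Theorem 1

For any tree $T$, let $\gamma^*$ maximize $\ell$ over $\overline{\mathcal G(T)}$. Let $\pi(T)$ consist of the clusters $A\in T$ with $\delta_A>0$ at $\gamma^*$. The point $\gamma^*$ is a local maximizer on $\Gamma(\pi(T))$, so it is the fit of $\pi(T)$. Hence $\pi(T)\in\mathcal F'$.

Fix $R\in\mathcal F'$ and put $g=\nabla\ell(\hat\gamma_R)$. Then $g(A)=0$ for every node $A$ of $R$. Since $R$ is strictly feasible, the optimality conditions for a concave function on a cone give

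$$\pi(T)=R\iff T\supseteq R\ \text{ and }\ g(A)\le0\text{ for all }A\in T\setminus R. \tag{7}$$

Suppose $A\notin R$ and $R\cup\{A\}$ is a tree. Then $g(A)\ne0$. Otherwise this tree would have fit $\hat\gamma_R$, and would be feasible but not strictly feasible.

Such sets $A$ are exactly the unions of a set $B$ of children of some node $v$, with $2\le|B|<d_v$. Since $g$ vanishes on each child, $g^v(B)=g(A)$. Since it also vanishes on $v$, the total of $g^v$ is zero. So Lemma 3 applies to each $g^v$, and the stated properties of $H_R$ follow by taking the product.

A tree $T\supseteq R$ is specified by choosing, for each node $v$ of $R$, a tree $T_v$ on the children of $v$. With this notation,

$$P_T=(q-1)^{n(R)}\prod_vP_{T_v}.$$

By (7),

$$\sum_{T:\ \pi(T)=R}P_T(q)=(q-1)^{n(R)}H_R(q).$$

Summing over $R$ and applying Lemma 2 gives (2). ■

### E. Proof of Theorem 2

By the inclusions in Lemma 1, we may assume that there are no ties.

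Put $q=1+s$ in (2). Each $H_R(1+s)$ has nonnegative coefficients in $s$ and constant term $\beta(R)$. Discarding its other terms proves (3). Summing over $k$ and using $\beta\ge1$ gives the bound $\prod_{j=2}^{N-1}(2j-1)=(2N-3)!!$.

For $q\ge1$ we have $H_R(q)\le\beta(R)\,q^{N-2-n(R)}$. Dividing (2) by $q^{N-2}$ gives

$$\sum_{R\in\mathcal F'}\beta(R)(1-1/q)^{n(R)}\ge\prod_{j=2}^{N-1}(j-1/q).$$

This is (4) with $s=1-1/q\in[0,1)$. The case $s=1$ follows by continuity. ■

### F. Proof of Lemma 4

The average of $e_I$ over all $r$-element subsets $I$ is a positive multiple of the all-ones vector. By Carathéodory's theorem, it is a convex combination of at most $\binom m2+1\le m^2$ of the $e_I$. After any permutation of the elements, one of these subsets has positive weight. A union bound for a uniformly random permutation proves the claim. ■

### G. Proof of Lemma 5

Let $\mathcal U$ be nonempty with density $e^{-\Theta}$. We may assume $\Theta<2\theta$. Let $p$ be the uniform distribution on $\mathcal U$. For $y\in\mathcal U$, set

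$$a_i(y)=\ln\big(n\,p(y_i\mid y_1,\dots,y_{i-1})\big),\qquad a(I)=\sum_{i\in I}a_i(y).$$

Then $\sum_ia_i(y)=\Theta$ for every $y\in\mathcal U$.

Fix an index set $I$ of size $r$. Generate the coordinates in order, uniformly for $i\in I$ and from the conditional law of $p$ otherwise (arbitrarily where that law is undefined). Then $y_I$ is uniform on $\Omega^r$, and each $y\in\mathcal U$ has probability $p(y)e^{-a(I)}$. Therefore

$$\mathbb E_p\big[e^{-a(I)}\,\mathbf 1\{y_I\in\mathcal M\}\big]\le e^{-\theta}. \tag{8}$$

For $0\le z\le n$ we have

$$z\ln^2z\le(2+\ln n)(z\ln z-z+1).$$

To see this, put $z=e^a$. The function $2(ae^a-e^a+1)-a^2e^a$ vanishes at zero and is nonincreasing, which settles $a\le0$. The function $(2+a)(ae^a-e^a+1)-a^2e^a$ vanishes at zero and has derivative $ae^a-e^a+1\ge0$, which settles $a\ge0$.

Applying the inequality to each conditional law gives $\mathbb E_pa_i^2\le(2+\ln n)\,\mathbb E_pa_i$. Hence $\mathbb E_p\sum_ia_i^2\le4\theta\ln N$. By Markov's inequality, at least half of the points $y\in\mathcal U$ have $\sum_ia_i^2\le8\theta\ln N$.

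Fix such a point and let $\tau=4\sqrt\theta\ln N$. If an index set $J$ is chosen by fair coin tosses, Hoeffding's inequality gives

$$\Pr\big(a(J)>\Theta/2+\tau\big)\le N^{-4}.$$

Also $\Pr(|J|=r)\ge1/(m+1)$. So the inequality $a(I)>\Theta/2+\tau$ holds for at most a fraction $(m+1)N^{-4}\le1/(2m^2)$ of the $r$-element sets $I$.

Averaging (8) over $I$ now gives

$$\frac1{4m^2}\,e^{-\Theta/2-\tau}\le e^{-\theta}.$$

Thus $\Theta\ge2\theta-2\tau-2\ln(4m^2)\ge2\theta-14\sqrt\theta\ln N$. ■

### H. Proof of Theorem 3

Fix $0<\eta<1/2$, let $N$ be large in terms of $\eta$, and set

$$b=\lceil N^{2/3}\ln N\rceil,\qquad r=b+1,\qquad k=\lfloor(1-\eta)N/b\rfloor,\qquad\theta_0=20b/\eta.$$

A *state* is a partition $\mathcal C$ of $S$ into $n\ge\eta N$ parts. A *move* is a set $M$ of $r$ parts, and $\mathcal C/M$ is the state obtained by merging them.

The value $\operatorname{val}(M)$ is the maximizer of $\sum\phi_{ij}(t)$, where the sum is over pairs $i,j$ lying in different parts of $M$. Thus $\operatorname{val}(M)>t$ exactly when $\sum\phi'_{ij}(t)>0$. By (B), $\operatorname{val}(M)$ is the fitted value of the new node in any tree that contains this merge.

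Call $(\mathcal C,t)$ *$\theta$-quiet* if at most a fraction $e^{-\theta}$ of the moves have value greater than $t$.

*One step.* Let $(\mathcal C,t)$ be $\theta$-quiet, with $b\le\theta\le\theta_0$. Put

$$\Delta=\frac{16b^2}{\eta N}+14\sqrt{\theta_0}\,\ln N.$$

We claim that at least $\frac12e^{-\theta}\binom nr$ moves $M$ satisfy both of the following conditions:

1. $\operatorname{val}(M)\le t$;
2. $(\mathcal C/M,\operatorname{val}(M))$ is $(\theta-\Delta-\ln32)$-quiet.

List the moves by decreasing value, and let $J=\lceil e^{-\theta}\binom nr\rceil$. Let $\mathcal M$ consist of the first $2J$ moves, and let $\mathcal W$ consist of those in positions $J+1,\dots,2J$. Since

$$\binom nr\ge(\eta N/2b)^b\ge e^{\theta_0},$$

the family $\mathcal M$ has density at most $4e^{-\theta}$. Every $M\in\mathcal W$ has value at most $t$, and every move of larger value than such an $M$ lies in $\mathcal M$.

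Choose a move $M$ of $\mathcal C$ uniformly, and then a move $M'$ of $\mathcal C/M$ uniformly. We bound the probability of the event

$$E=\{M\in\mathcal W,\ \operatorname{val}(M')>\operatorname{val}(M)\}.$$

Sampling at most $2r$ parts without replacement, rather than independently, multiplies the probability of any event by at most $e^{4r^2/n}\le e^{16b^2/(\eta N)}$. This follows from $1-x\ge e^{-2x}$ on $[0,1/2]$.

*Case 1:* Condition on $M'$ not containing the new part. Then $M$ and $M'$ are uniform disjoint moves of $\mathcal C$, and $E$ requires both to lie in $\mathcal M$. Its conditional probability is at most $16e^{-2\theta+\Delta}$.

*Case 2:* Condition on $M'$ containing the new part. Then the two moves together involve a uniform set $U$ of $m=2r-1$ parts of $\mathcal C$. Give each pair of these parts the weight $\sum\phi'_{ij}(\operatorname{val}(M))$, summed over $i$ in one part and $j$ in the other.

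The pairs within $M$ contribute zero in total. On $E$, the remaining pairs contribute a positive amount. By Lemma 4, at least a fraction $m^{-2}$ of the $r$-element subsets of $U$ have value greater than $\operatorname{val}(M)$, and so lie in $\mathcal M$. Apply Lemma 5 to the orderings of these sets, with $\theta-\ln4$ in place of $\theta$. The conditional probability of $E$ is again at most $16e^{-2\theta+\Delta}$.

Since $\Pr(M\in\mathcal W)\ge e^{-\theta}$, we conclude that

$$\Pr(E\mid M\in\mathcal W)\le16e^{-\theta+\Delta}.$$

By Markov's inequality, at least half of the moves in $\mathcal W$ satisfy condition 2. This proves the claim.

*Iteration.* Start from the partition into singletons, with $t=+\infty$ and $\theta=\theta_0$, and perform $k$ steps. At least $N-kb\ge\eta N$ parts remain throughout. Since $N\ln N=o(b^{3/2})$, the total decrease of $\theta$ is at most

$$(N/b)(\Delta+\ln32)=16b/\eta+o(b).$$

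So $\theta\ge b$ at every step, and the claim applies each time. The values of the successive moves are nonincreasing.

Finish by making all remaining parts children of the root. Suppose the root value exceeded the last threshold $t$. By Lemma 4, at least a fraction $N^{-2}$ of the moves would then have value greater than $t$. This contradicts $b$-quietness, because $e^{-b}<N^{-2}$. Hence every node has value at least that of its parent, and the resulting tree is feasible.

*Counting.* A tree arises from at most $k!$ sequences of moves, since a sequence is determined by the order in which its clusters are created. Therefore

$$|\mathcal F'|\ge\frac1{k!}\Big(\frac12e^{-\theta_0}\Big(\frac{\eta N}{2b}\Big)^{b}\Big)^{k}.$$

Here $k\theta_0=O(N/\eta)$, $kb=(1-\eta-o(1))N$ and $\ln(N/b)=(1/3-o(1))\ln N$. Thus

$$\ln|\mathcal F'|\ge\Big(\frac{1-\eta}{3}-o(1)\Big)N\ln N,$$

and none of the estimates depends on $\ell$. Taking $\eta$ small completes the proof. ■

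### I. Proof of Proposition 1

Number the pairs $1,\dots,\binom N2$, and give pair number $i$ the measurement $-K^i$. Let $c$ be the smallest precision $\sigma_{ij}^{-2}$ divided by the sum of all precisions, and take $K>1/c$.

If $i$ is the largest number among the pairs split at a node, its fitted value lies in $[-K^i,-cK^i]$. These intervals are disjoint. Hence there are no ties, and $\mathcal F'$ is unchanged by small perturbations of the data. A tree is feasible exactly when, at each internal node, the highest-numbered pair below that node is split there.

By induction, the sum $W^{(N)}(s)=\sum_{T\in\mathcal F'}\beta(T)s^{n(T)}$ does not depend on the numbering. Let

$$F(z)=z+s\sum_{N\ge2}W^{(N)}(s)\frac{z^N}{N!}.$$

Two children of the root contain the two objects of the highest-numbered pair. The other $d-2$ children form an unordered collection with weight $(d-2)!$. Therefore

$$F''=\frac{s\,(F')^2}{1-F},\qquad F(0)=0,\qquad F'(0)=1.$$

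The solution has $F'=(1-(1+s)z)^{-s/(1+s)}$. Differentiating at zero gives $W^{(N)}(s)=\prod_{j=2}^{N-1}(js+j-1)$.

For the unweighted count, the same decomposition gives $F''=(F')^2e^F$, so $F'=\exp(e^F-1)$. This solution is analytic along the positive axis until it blows up at $z=\int_0^\infty e^{1-e^y}dy$. Its coefficients are nonnegative, so by Pringsheim's theorem that point is its radius of convergence. ■

### J. Proof of Proposition 2

Let $S=\{1,\dots,N\}$. Put $x_{1j}=K^{N-j}$ for $j\ge2$, with $K>1/c$ as above, and set all other measurements to zero.

Internal nodes containing object 1 have positive fitted values, and all other internal nodes have value zero. A tree with a node of the second kind therefore violates monotonicity strictly.

Each remaining tree is built from object 1 by adding, one node at a time, the blocks $B_1,\dots,B_{k+1}$ of an ordered partition of $\{2,\dots,N\}$. The node that adds a block $B$ has value in $[cK^{N-\min B},K^{N-\min B}]$. So the tree is feasible exactly when the minima of the blocks increase, and it is then strictly feasible. All the deciding inequalities are strict, so this description holds on an open set of data.

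There is thus one feasible tree for each set partition, and its weight is $\prod_i(|B_i|-1)!$. This weight counts the permutations whose cycles have the blocks as their supports. Hence the left side of (4) is the sum of $s^{(\text{number of cycles})-1}$ over all permutations of $N-1$ elements, which equals $\prod_{j=1}^{N-2}(s+j)$. ■
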